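# WHEN DO STALE UPDATES HELP UNDER SECURE AGGREGATION? THE PRICE OF CORRECTING PARTICIPATION BIAS FROM SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Server-side participation weighting and update caching act on individual client updates, which secure aggregation hides. We determine what remains achievable for smooth nonconvex objectives when $N$ stateless clients contribute single stochastic gradients to a sum with fixed, comparable weights. Participation is independent, with known probabilities that are comparable and bounded away from one, and the expected cohort size is $m\gtrsim\log N$. Gradient noise $\sigma$ is at most the heterogeneity $\delta$. Let $\chi$ be the relative weighting error of the sum, $\nu=1/m+\chi^3$, and $\kappa=L\Delta/\varepsilon^2\gtrsim1$. If the server learns who reported, the dimension-free minimax number of rounds for $\varepsilon$-stationarity is, up to constant factors,

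$$\kappa+\min\Big\{(\kappa\nu+\chi^2)\frac{\delta^2}{\varepsilon^2},\;\; N+\kappa(N^2\nu)^{1/3}+(\kappa\nu+\chi^2)\frac{\sigma^2}{\varepsilon^2}\Big\}.$$

Participation bias can therefore be removed after aggregation, at a recurring cost governed by its cube. In runs shorter than $N$ rounds, client-specific forecasts improve the worst case by at most a constant factor. If the sum is unweighted and the server learns only how many clients reported, the bias remains removable in $\kappa N^{O(\log(\delta/\varepsilon))}$ rounds. For some participation profiles, the logarithmic exponent is necessary.

## 1 INTRODUCTION

When clients report at unequal rates, the sum of their updates follows a reweighted objective. FedAU corrects this by weighting each received update (Wang & Ji, 2024). MIFA, FedVARP, and FedStale store an update for every client (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio & Neglia, 2024). Anonymous (2027) places these methods in one forecast–residual family and separates three effects: forecast quality, relative client weighting, and aggregate weight mass. That study also notes that its cached-update methods need more access than secure aggregation provides.

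Under secure aggregation, the server receives only a sum (Bonawitz et al., 2017). It can still rescale that sum, but it can neither reweight nor store an individual summand. It is then unclear whether the population objective remains within reach, and whether history is of any use.

We ask *what each of the three effects costs when only sums are observed*. Our lower bounds cover all randomized server algorithms, with unlimited memory and computation. They therefore do not depend on a choice of predictor or on its tuning.

We make three contributions, under the assumptions of Section 2. First, we show that weighting *rounds* can replace weighting *clients*. This gives a bias correction that is noisy but varies slowly, so it can be reused while stale. Second, we prove that this correction, together with forecasts fitted from sums, is optimal up to constant factors. Third, we show that the number of reporters alone suffices to remove the bias, at a cost that is quasi-polynomial and in general cannot be made polynomial.

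## 2 A COMMON VIEW OF AGGREGATE-ONLY TRAINING

**Problem setting.** Let $f=N^{-1}\sum_i f_i$ on $\mathbb R^d$, with $N\ge2$ and $f(0)-\inf f\le\Delta$. For all $x,y$, assume

$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2,\qquad \frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta^2. \tag{1}$$

We allow $\delta=\infty$. In round $t$, the server broadcasts $x^t$. Client $i$ reports with probability $p_i$, independently across clients and rounds. The server observes the *roster* $I^t\in\{0,1\}^N$ and the aggregate

$$\hat g_0^t=\sum_i \frac{I_i^t}{Nq_i}\big(\nabla f_i(x^t)+\xi_i^t\big). \tag{2}$$

Given the past, the noises $\xi_i^t$ are independent of each other and of $I^t$. They have mean zero and second moment at most $\sigma^2<\infty$, where $\sigma\le\delta$.

The numbers $q_i>0$ are fixed before training. Equal $q_i$ give a plain sum, $q_i=p_i$ gives exact inverse-propensity weights, and $q_i=\max\{p_i,\underline q\}$ gives clipped weights. Some restriction on weights is needed, because a server that chose them after seeing the roster could isolate one client.

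Let $T^\star$ be the least number of rounds in which some algorithm outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$, with probability at least $2/3$, on every such instance in every dimension. The algorithm knows $L,\Delta,\delta,\sigma$ and all $p_i,q_i$.

**Mass and relative weighting.** Following Anonymous (2027), define the mass $c=N^{-1}\sum_ip_i/q_i$ and the effective weights $\widetilde w_i=p_i/(cNq_i)$. Put

$$m=\sum_ip_i,\qquad \chi^2=\frac1N\sum_i(N\widetilde w_i-1)^2,\qquad \nu=\frac1m+\chi^3,\qquad \kappa=\frac{L\Delta}{\varepsilon^2}.$$

**Assumption 1.** For a constant $\Lambda\ge2$ and all $i,j$, we have $p_i\le\Lambda p_j$, $q_i\le\Lambda q_j$, and $p_i\le1-1/\Lambda$. Moreover, $m\ge C_\Lambda\log N$ and $\kappa\ge C_\Lambda$ for a sufficiently large constant $C_\Lambda$.

The symbols $C$, $\lesssim$, and $\asymp$ involve constants that depend only on $\Lambda$.

**Closest methods.** FedVARP removes participation variance by storing individual updates. SCAFFOLD is compatible with summation but needs state on the clients (Karimireddy et al., 2020). Neither fits Eq. (2). Repeated sums can reveal individual updates, which Lam et al. (2021) and So et al. (2023) study as a privacy attack. Gower et al. (2021) learn gradient tables from linear sketches whose distribution the algorithm chooses. Our forecasts are fitted by the same kind of regression and are refreshed periodically, as in nonconvex SVRG (Reddi et al., 2016). Reusing a correction between two similar objectives is also an established idea (Chayti & Karimireddy, 2024).

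**Closest lower bounds.** Carmon et al. (2020) prove the bound $\Omega(\kappa)$ for exact gradients. Arjevani et al. (2023) treat stochastic oracles whose fresh noise hides the next useful coordinate. Here, when $\sigma=0$, the only randomness is which of $N$ fixed smooth functions are summed, and the server can eventually learn those functions. Arjevani et al. (2020) study convex finite sums with hidden indices, under uniform sampling and with individual gradients.

Table 1: Rounds under three interfaces, with $\sigma=0$ and Assumption 1.

| Server observes | Rounds | Reference |
|---|---|---|
| Individual updates | $O(\kappa(N/m)\log N)$ | Wait for every client at each step |
| Sum and roster | $\Theta\big(\kappa+\min\{(\kappa\nu+\chi^2)\delta^2/\varepsilon^2,\ N+\kappa(N^2\nu)^{1/3}\}\big)$ | Theorem 1 |
| Plain sum and count | $\kappa N^{O(\log(\delta/\varepsilon))}$, and $N^{\Omega(\log(\delta/\varepsilon))}$ for some profiles | Theorem 2 |

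## 3 WHAT THE ROSTER CHANGES

We suppress the round index and write $u_i=I_i/(cNq_i)$. Then $\mathbb Eu_i=\widetilde w_i$, and Assumption 1 gives

$$\widetilde w_i\asymp\frac1N,\qquad 0\le u_i\lesssim\frac1m,\qquad \operatorname{Var}u_i\asymp\mathbb Eu_i^2\asymp\frac1{Nm},\qquad\chi\lesssim1. \tag{3}$$

For history-measurable forecasts $F_i$, the server can form the aggregate residual $e=\hat g_0/c-\sum_iu_iF_i$. Let $e'$ be the residual from a second round at the same model, and let $\gamma_i=1/N-\widetilde w_i$. Define

$$\hat g=\sum_i\widetilde w_iF_i+e,\qquad \hat\beta=\sum_i\gamma_iF_i+S\,(e-e'),\qquad S=\sum_i\gamma_i\frac{u_i-\widetilde w_i}{\operatorname{Var}u_i}. \tag{4}$$

The scalar $S$ is a score-function weight for the whole round. It is large when underrepresented clients report unusually often.

**Proposition 1 (Conditional moments).** *Under Assumption 1, fix $x$ and let $\rho^2=\sigma^2+N^{-1}\sum_i\|\nabla f_i(x)-F_i\|^2$. The bias $\beta(x)=\sum_i\gamma_i\nabla f_i(x)$ is $\chi L$-Lipschitz. Conditionally on the history,*

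$$\mathbb E\hat g=\nabla f(x)-\beta(x),\qquad \operatorname{tr}\operatorname{Var}\hat g\lesssim\frac{\rho^2}m,$$

$$\mathbb E\hat\beta=\beta(x),\qquad \operatorname{tr}\operatorname{Var}\hat\beta\lesssim\Big(\chi^2+\frac1m\Big)\rho^2.$$

The proof is in Appendix A. The variance $\chi^2\rho^2$ does not shrink with cohort size. However, one estimate of the bias stays accurate for about $1/\chi$ steps, so its cost per step is proportional to $\chi^3$. The main theorem shows that this accounting is exact.

**Theorem 1 (Minimax rounds).** *In the setting of Section 2, under Assumption 1,*

$$T^\star\asymp\kappa+\min\Big\{(\kappa\nu+\chi^2)\frac{\delta^2}{\varepsilon^2},\;\; N+\kappa(N^2\nu)^{1/3}+(\kappa\nu+\chi^2)\frac{\sigma^2}{\varepsilon^2}\Big\}. \tag{5}$$

*Zero forecasts attain the first branch. Least-squares forecasts fitted from aggregates attain the second.*

The mass $c$ does not appear in Eq. (5). Relative weighting changes the terms proportional to $\kappa$ only once $\chi$ exceeds $m^{-1/3}$. Comparing the two branches gives the role of forecasting.

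**Corollary 1 (When forecasts help).** *Let $T_0=\kappa+(\kappa\nu+\chi^2)\delta^2/\varepsilon^2$ be the zero-forecast bound. Along any sequence of problems satisfying Assumption 1 with fixed $\Lambda$, we have $T_0/T^\star\to\infty$ if and only if*

$$\frac{T_0}N\to\infty,\qquad \frac{\delta/\varepsilon}{(N/\nu)^{1/3}}\to\infty,\qquad\text{and}\qquad\frac\delta\sigma\to\infty .$$

**An analytic example.** Suppose half of the clients have probability $p$ and half have $5p$. A plain sum has $\chi=2/3$, so $\nu\asymp1$ and the cohort size disappears from Eq. (5). For $\sigma=0$ and $\delta=\infty$, the complexity is $\Theta(N+\kappa N^{2/3})$. This holds even for constant $p$, where individual updates would allow $O(\kappa\log N)$ rounds.

**Why the bound cannot be improved.** The hard instance places a chain of hidden directions in the clients with signed coefficients. The coefficients average to one under the population weights and to zero under $\widetilde w$. The chain is then visible only through fluctuations of the roster. Gaussian client offsets mask these fluctuations, and they behave like fresh noise for a constant fraction of $N$ rounds. The chain periodically forces the model to travel far enough that smoothness permits new offsets. Appendix B gives the construction and the proof.

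## 4 WHAT THE COUNT ALONE REVEALS

Now let all $q_i$ be equal, and suppose that the server sees only the sum and the count $n^t=\sum_iI_i^t$. No client is ever identified. Given that client $i$ reported, however, the law of the count depends slightly on $p_i$. This dependence is enough to undo the bias.

**Theorem 2 (Debiasing from the count).** *Consider this restricted interface.*

*(a) Under Assumption 1 and $2\varepsilon\le\delta<\infty$, some algorithm succeeds within $\kappa N^{C\log(\delta/\varepsilon)}$ rounds.*

*(b) Let $r\ge2$ be an integer, let $p\le1/8$, and let $N\ge4r16^r$ be a multiple of $2r$. Give $N/r$ clients each of the probabilities $p(1+l/r)$, for $l=0,\dots,r-1$. If $\delta/\varepsilon\ge8r16^r$ and $\kappa\ge2$, then every algorithm needs at least $N^{r/4-3}$ rounds, even for noiseless one-dimensional quadratics.*

When $\delta/\varepsilon$ lies between a large constant and $N$, part (b) allows $r\asymp\log(\delta/\varepsilon)$. The exponent in part (a) therefore has the right order in the worst case over profiles. With the roster, Theorem 1 gives a polynomial bound on the same instances, provided Assumption 1 holds. Appendix C proves both parts.

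## 5 DISCUSSION AND CONCLUSION

Under secure aggregation, the three effects have different prices. Aggregate mass is free to correct. Relative weighting can be corrected with one stale vector, and it replaces $1/m$ by $1/m+\chi^3$. Client-specific forecasts improve the worst case only in runs longer than $N$ rounds, which is long enough to recover individual noiseless gradients by regression. Hiding the roster leaves bias correction possible, but can make it superpolynomially expensive.

The results have limits. They concern one gradient per report, stateless clients, a single broadcast model, and fixed weights. Local steps and weights that change during training are not covered. Participation probabilities must be known and comparable. The lower bound of Theorem 1 uses a dimension polynomial in the problem parameters, and its $\chi$-dependent instances use the mean-square form of smoothness in Eq. (1). We report no experiments and claim no privacy guarantee.

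## A MOMENTS AND THE UPPER BOUND

### A.1 CONDITIONAL MOMENTS

*Proof of Proposition 1.* Since $N\sum_i\gamma_i^2=\chi^2$, Cauchy–Schwarz and Eq. (1) give the Lipschitz bound.

Put $R_i=\nabla f_i(x)-F_i$, so that $e=\sum_iu_i(R_i+\xi_i)$. Independence and Eq. (3) give the moments of $\hat g$. Also $\mathbb ES=0$ and $\mathbb E[Su_i]=\gamma_i$, which gives the mean of $\hat\beta$.

Write $S=\sum_iS_i$ and $e-\mathbb Ee=\sum_ie_i$, where the pairs $(S_i,e_i)$ are independent and centered. By Eq. (3), $|S_i|\lesssim1$ and $\mathbb ES^2\lesssim m\chi^2$. Expanding the product and applying Cauchy–Schwarz to the cross terms,

$$\mathbb E\big[S^2\|e-\mathbb Ee\|^2\big]\le3\,\mathbb ES^2\,\operatorname{tr}\operatorname{Var}e+\sum_i\mathbb E\big[S_i^2\|e_i\|^2\big]\lesssim\chi^2\rho^2+\rho^2/m.$$

Finally, $\mathbb E[S^2\|e'-\mathbb Ee\|^2]\lesssim\chi^2\rho^2$ by independence. □

### A.2 CONDITIONING OF THE ROSTER MATRIX

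**Lemma 1.** *There is a constant $C_0$ with the following property. Let $X$ be an $a\times b$ matrix of independent entries, each distributed as some $u_i-\widetilde w_i$. Suppose $2\le b\le N\le a$ and $a\ge C_0b$. Let $\Pi$ be a fixed orthogonal projection of corank at most two. Then $X^\top\Pi X\succeq\frac{a}{CNm}I$ with probability at least $0.99$.*

*Proof.* We use Theorem 3.5 of Cai et al. (2022). For independent centered entries with variance at most $v$ and magnitude at most $M$, it gives

$$\mathbb E\|X^\top X-\mathbb EX^\top X\|\lesssim v\sqrt{ab}+vb+M\sqrt{va\log b}+M^2\log b .$$

Here $v\asymp1/(Nm)$ and $M\lesssim1/m$. The right side is therefore at most $Cva\big(C_0^{-1/2}+\sqrt{\log N/m}\big)$.

The matrix $\mathbb EX^\top X$ is diagonal, with entries of order $va$. Also $\mathbb E\|(I-\Pi)X\|_F^2\le2vb$. Markov's inequality proves the claim for large $C_0$ and $C_\Lambda$. □

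### A.3 DESCENT

Let $\eta=\varepsilon/110$. From $x_0=0$, take $K=\lceil L\Delta/\eta^2\rceil\asymp\kappa$ normalized steps

$$x_{k+1}=x_k-(\eta/L)\,G_k/\|G_k\|,$$

staying in place if $G_k=0$. Output a uniformly random iterate among $x_0,\dots,x_{K-1}$.

**Lemma 2.** *If $\mathbb E\|G_k-\nabla f(x_k)\|\le2\eta+\frac14\mathbb E\|\nabla f(x_k)\|$ for all $k$, then the output is $\varepsilon$-stationary with probability at least $0.9$.*

*Proof.* By Eq. (1), $f$ is $L$-smooth. Hence

$$f(x_{k+1})\le f(x_k)-\frac\eta L\big(\|\nabla f(x_k)\|-2\|G_k-\nabla f(x_k)\|\big)+\frac{\eta^2}{2L}.$$

Telescoping gives $K^{-1}\sum_k\mathbb E\|\nabla f(x_k)\|\le11\eta$. Apply Markov's inequality. □

*Proof of the upper bound in Theorem 1.* Suppose first that the forecasts at every step satisfy $\mathbb E\rho\le\rho_0+\mathbb E\|\nabla f(x_k)\|$ for a known number $\rho_0$. Put $\bar\chi=\max\{\chi,m^{-1/2}\}$. The algorithm forms two averages:

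- At every step, it averages $\lceil C(1+\rho_0^2/(m\eta^2))\rceil$ copies of $\hat g$.
- Every $\lceil1/\bar\chi\rceil$ steps, it averages $\lceil C(1+\bar\chi^2\rho_0^2/\eta^2)\rceil$ copies of $\hat\beta$.

Let $G_k$ be the sum of the two most recent averages.

Let $x'$ be the model at which the bias was last estimated. Then $L\|x_k-x'\|\le\eta/\bar\chi$, so

$$\|\beta(x_k)-\beta(x')\|\le\eta,\qquad\bar\chi\|\nabla f(x')\|\le\bar\chi\|\nabla f(x_k)\|+\eta.$$

By Proposition 1, for large $C$ each average has expected error at most $(\eta+\mathbb E\|\nabla f(x_k)\|)/8$. Lemma 2 therefore applies. The number of rounds used is

$$\lesssim\kappa+\Big(\frac\kappa m+\kappa\bar\chi^3+\bar\chi^2\Big)\frac{\rho_0^2}{\varepsilon^2}\lesssim\kappa+(\kappa\nu+\chi^2)\frac{\rho_0^2}{\varepsilon^2}. \tag{6}$$

With $F_i=0$ we may take $\rho_0=2\delta$. This proves the first branch.

For the second branch, refit the forecasts every $\tau=\lceil(N/\nu)^{1/3}\rceil$ steps. Hold the model fixed for $a=\lceil C_0N\rceil$ rounds, and let $U$ have rows $u^t$. Projecting off the all-ones vector removes $\mathbb EU$. Lemma 1 and Markov's inequality then give, with probability at least $0.9$,

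$$U^\top U\succeq\frac a{CNm}I,\qquad\|U\|_F^2\le\frac{Ca}m .$$

Repeat until both conditions hold, and solve for $(F_i)$ by least squares.

Given $U$, the noise in round $t$ is centered, is uncorrelated across rounds, and has second moment at most $\sigma^2\|u^t\|^2$. Thus

$$\mathbb E\sum_i\|F_i-\nabla f_i\|^2\le\sigma^2\|(U^\top U)^{-1}\|\,\|U\|_F^2\lesssim N\sigma^2 .$$

The model moves at most $\tau\eta/L$ before the next refit, so we may take $\rho_0=C(\sigma+\tau\eta)$.

Refitting costs $O(N+\kappa N/\tau)$ rounds in expectation. Add this to Eq. (6), and use $N/\tau\asymp\nu\tau^2\asymp(N^2\nu)^{1/3}$ and $\chi^2\tau^2\lesssim N$. Stopping at ten times the expected number of rounds leaves a success probability of at least $0.8$. □

## B THE LOWER BOUND

We use randomly rotated chains, as in Carmon et al. (2020), and a smooth selector similar to that of Arjevani et al. (2023). Additive noise leaks a little information about a hidden direction in every round. We therefore add a gate that reveals the next direction only to queries with *constant* correlation to the current one. Its role resembles that of the wall in Bubeck et al. (2019).

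### B.1 ONE BLOCK

Fix three smooth functions on $\mathbb R$:

- $Q$ is nonincreasing, equals $1$ on $(-\infty,3]$, and equals $0$ on $[4,\infty)$.
- $P$ is nonincreasing, is constant on $(-\infty,-2]$, has $P'\le-3$ on $[-1,2]$, and equals $0$ on $[3,\infty)$.
- $\varrho$ satisfies $0\le\varrho(t)\le t^2$, equals $t^2$ for $t\le1/2$, and equals $0$ for $t\ge1$.

Define the selector

$$\Theta_j(y)=Q\Big(3+\sum_{l<j}(5-y_l)_+^2\Big).$$

It equals $1$, with zero gradient, if $y_l\ge5$ for all $l<j$. It vanishes if $y_l\le4$ for some $l<j$. Its gradient is bounded and Lipschitz with absolute constants, because the sum is at most $1$ on its support.

Let $v_1,\dots,v_{J+1}\in\mathbb R^D$ be orthonormal, and write $y_j=\langle v_j,z\rangle$. For $0\le k\le J+1$ and a constant $r_*\ge1$, put

$$r_k^2=\|z\|^2-\sum_{j\le k}\big(y_j^2-\varrho(y_j)\big),\qquad W_k(z)=Q\Big(\frac{3r_k^2}{r_*^2}\Big)\sum_{j\le k}\Theta_j(y)P(y_j).$$

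The summands of $W_k$ have disjoint closed supports. Since $\varrho\ge0$ has bounded second derivative, $\varrho'^2\lesssim\varrho$, and hence $\|\nabla r_k^2\|\lesssim r_k$. It follows that $|W_k|$, $\|\nabla W_k\|$, and the Lipschitz constant of $\nabla W_k$ are at most an absolute constant $C_1$, uniformly in $r_*\ge1$. Set $r_*=C_1+1$.

Let $h$ be smooth and nondecreasing. Require $h=0$ on $(-\infty,1]$, $h'=C_1+6$ on $[2,5]$, and $h$ constant on $[6,\infty)$. Define

$$B_k=W_k-\sum_{j\le\min\{k,J\}}h(y_j),\qquad B=B_{J+1}.$$

Then $|B|\lesssim J$, $\|\nabla B\|\lesssim\sqrt J$, and $\nabla B$ is $O(1)$-Lipschitz. Moreover, $B_k-B_{k-1}$ and its gradient are $O(1)$.

**Lemma 3 (Large gradient).** *Let $\bar h$ be continuously differentiable, nondecreasing, and zero on $(-\infty,1]$. If $y_{J+1}<2$, then the gradient of $\frac12\|z\|^2-\bar h(y_{J+1})+B(z)$ has norm at least $1$.*

*Proof.* Let $k$ be the first index with $y_k<5$. If $y_k\ge2$, then $k\le J$, and the derivative along $v_k$ is at most $5-(C_1+6)+C_1=-1$.

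If $y_k<2$ and $r_{J+1}\le r_*$, then $\nabla W_{J+1}=P'(y_k)v_k$. The derivative along $v_k$ is at most $y_k+P'(y_k)\le-1$.

If $r_{J+1}>r_*$, let $n=z-\sum_{j:y_j\ge1}y_jv_j$, so that $\|n\|\ge r_{J+1}$. The gradients of the $h$ and $\bar h$ terms are orthogonal to $n$. The derivative along $n/\|n\|$ is therefore at least $\|n\|-C_1\ge1$. □

Let $\Pi_k$ project off $v_1,\dots,v_{k-1}$, and put $c_0=(1+r_*^2)^{-1/2}$. Say that $z$ *hits* $v_k$ if $y_k\ge c_0\|\Pi_kz\|>0$.

**Lemma 4 (Locality).** *Let $1\le k\le J$, and suppose $|y_j|<1/2$ for all $j>k$. If $|y_k|<1/2$, or if $z$ does not hit $v_k$, then $B=B_k$ near $z$.*

*Proof.* Near $z$, we have $r_{J+1}=r_k$, $h(y_j)=0$ for $j>k$, and $\Theta_j=0$ for $j\ge k+2$. Only the summand $j=k+1$ remains.

If $z$ lies in the closed support of that summand, then $y_k\ge4$ and $r_k^2\le4r_*^2/3$. Since $\|\Pi_kz\|^2\le r_k^2+y_k^2$, the point $z$ hits $v_k$. This contradicts both alternatives in the hypothesis. □

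### B.2 THE CLIENT FUNCTIONS

Fix coefficients $\varphi\in\mathbb R^N$ with mean one, and set

$$\lambda^2=\frac1N\sum_i\varphi_i^2,\qquad \nu_\varphi=\frac1{\lambda m\,\mathbb E(u^\top\varphi)^2}.$$

Take $H$ blocks, $x=(x_1,\dots,x_H)\in(\mathbb R^D)^H$. Block $\ell$ has its own independent, uniformly random frame $(v_{\ell,j})_j$ and its own function $B^\ell$. For a radius $R$, define

$$z_\ell=Q(3\|x_\ell\|^2/R^2)\,x_\ell,\qquad t_\ell=\langle v_{\ell,J+1},z_\ell\rangle,\qquad \omega_\ell=\Theta_\ell(t/J)\,Q(t_\ell/J),$$

omitting the factor $Q(t_H/J)$ from $\omega_H$. The switches $\omega_\ell$ have disjoint closed supports. We have $\|z_\ell\|\le2R$, and the map $x_\ell\mapsto z_\ell$ has a bounded, $O(1/R)$-Lipschitz Jacobian.

Since $|B^\ell|\lesssim J$, there is an absolute constant $C_2$ with

$$\Big|\sum_{\ell'}B^{\ell'}\,\partial\omega_{\ell'}/\partial t_\ell\Big|\le C_2.$$

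Let $\bar h$ vanish on $(-\infty,1]$. Set $\bar h'(t)=\min\{t,5J\}+C_1+C_2+1$ for $t\ge2$, and let $\bar h'$ be linear on $[1,2]$.

For each $\ell$, draw $N$ independent vectors from $\mathcal N(0,(A^2/D)I_{D+1})$. Subtract their mean to obtain offsets $b_{\ell,i}$. Define

$$f_i(x)=\sum_{\ell=1}^H\Big[\tfrac12\|x_\ell\|^2-\bar h(t_\ell)+\omega_\ell\big(\varphi_iB^\ell(z_\ell)+\langle b_{\ell,i},(z_\ell,R)\rangle\big)\Big]. \tag{7}$$

Take $R=C_3J$ for a large constant $C_3$. If $H=1$, then $\omega_1\equiv1$, and we instead take $R=\max\{C_3J,A\}$.

**Lemma 5.** *Suppose that all $\|b_{\ell,i}\|\le4A$, and that $A\le\lambda J$ or $H=1$.*

*(i) The instance has mean-square smoothness $O(\lambda)$, heterogeneity $O(\lambda\sqrt J+A)$, and gap $O(HJ)$.*

*(ii) If $t_H<5J$, then $\|\nabla f(x)\|\ge1$.*

*Proof.* (i) At most one switch is active near any point. Its gradient is $O(1/J)$ and is $O(1/J^2)$-Lipschitz. By the product and chain rules, $\sum_\ell\omega_\ell B^\ell$ has gradient $O(\sqrt J)$ and smoothness $O(1)$.

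The offset term has gradient $O(A)$. Its smoothness is $O(A/J)$ if $H>1$, and $O(A/R)$ if $H=1$. The remaining terms are common to all clients, are separable over blocks, and are $O(1)$-smooth.

For the gap, use $|t_\ell|\le\|x_\ell\|$ and $\bar h(t)\le t^2/2+CJ$.

(ii) In $f$, the offsets cancel and $\varphi_i$ is replaced by $1$. Let $\ell$ be the first block with $t_\ell<5J$.

If $\|x_\ell\|>R$, then the gradient in this block is $x_\ell+O(J)$, with a constant independent of $C_3$. Its norm is at least $1$ for large $C_3$.

Otherwise $z_\ell=x_\ell$, with identity Jacobian. If $t_\ell\ge2$, then the derivative along $v_{\ell,J+1}$ is at most $t_\ell-\bar h'(t_\ell)+C_1+C_2=-1$. If $t_\ell<2$, then all switches are locally constant in $x_\ell$ and $\omega_\ell=1$, so Lemma 3 applies. □

### B.3 ROUNDS NEEDED PER BLOCK

**Proposition 2.** *Under Assumption 1, $T^\star\gtrsim\kappa$. Moreover, there is a constant $c_1>0$ with the following property. Suppose that integers $H,J\ge1$ and a real number $A$ satisfy*

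$$\lambda JH\le c_1\kappa,\qquad\lambda J\le A\le c_1\delta/\varepsilon,\qquad A=\lambda J\ \text{ or }\ H=1.$$

*Then $T^\star\gtrsim H\min\{N,\lambda J\nu_\varphi A^2\}$. If also $A\le c_1\sigma/\varepsilon$, then $T^\star\gtrsim H\lambda J\nu_\varphi A^2$.*

*Proof.* We take $D$ sufficiently large throughout. A polynomial in the other parameters suffices.

**Scaling.** Replace $f_i(x)$ by $(4\varepsilon^2/L')f_i(L'x/(2\varepsilon))$, where $L'=L/(C\lambda)$. By Lemma 5 and Gaussian concentration, the scaled instance is admissible with probability at least $0.99$. Any $\varepsilon$-stationary point has $t_H\ge5J$.

We work in unscaled coordinates. We treat the output as query $T+1$ and append arbitrary queries after it.

**An idealized process.** Maintain a pointer $(\ell,k)$, initially $(1,1)$. In each round, first increase $k$ by one if $z_\ell$ hits $v_{\ell,k}$. Then answer using:

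- the true terms of blocks before $\ell$;
- block $\ell$, with $B^\ell$ replaced by $B_k^\ell$ and $t_\ell$ replaced by $0$;
- only the quadratic terms of later blocks.

If now $k=J+1$, then the block is *solved*, and the next round starts at $(\ell+1,1)$. After block $H$ is solved, use the true functions.

Condition on the history and on the directions up to the pre-round pointer. Each later direction is then uniform on a sphere in a subspace of dimension at least $D-J$. Since $\|z_\ell\|\le2R$, with probability at least $0.99$ all inner products with such directions stay below $1/2$ in magnitude for $T+1$ rounds.

On this event, Lemma 4 shows that the idealized and true processes coincide. The algorithm then fails unless block $H$ is solved within $T$ rounds.

Solving a block takes at least $J$ rounds. The choice $\varphi\equiv1$, $A=0$, $H=1$, $J\asymp\kappa$ has no heterogeneity, and it gives $T^\star\gtrsim\kappa$.

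**Reduction to fresh noise.** Condition on all earlier blocks and on the history when block $\ell$ starts. The frame and offsets of block $\ell$ have not been used, and the coming rosters are fresh. Put

$$\Psi_k(z)=\Big(\nabla B_k^\ell(z),\ \frac{B_k^\ell(z)-\langle\nabla B_k^\ell(z),z\rangle}R\Big),\qquad s_t=(u^t)^\top\varphi,\qquad\zeta_t=\sum_iu_i^tb_{\ell,i}.$$

The vector $s_t\Psi_k(z_\ell)+\zeta_t$ determines both the value and the gradient of $s_tB_k^\ell+\langle\zeta_t,(\cdot,R)\rangle$ at $z_\ell$. It therefore determines the answer, and we give it to the server. Note that $\|\Psi_k-\Psi_{k-1}\|\lesssim1$ for $\|z\|\le2R$.

Consider the first $n\le N/C_0$ rounds of the block, and let $U$ have columns $u^t$. Given $U$, the sequence $(\zeta_t)$ is Gaussian with covariance $(A^2/D)\,U^\top\Pi U\otimes I$, where $\Pi$ projects off the all-ones vector. Projecting off $\widetilde w$ as well removes $\mathbb EU$ and can only decrease this matrix. By Lemma 1, $U^\top\Pi U\succeq I/(Cm)$ with probability at least $0.99$.

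On that event, $(\zeta_t)$ is distributed as a sum of two independent parts. The first consists of independent $\mathcal N(0,(a_t^2/D)I)$ vectors, with $a_t^2=A^2/(Cm)$. The second is a Gaussian remainder. Condition on $U$ and on the remainder.

Call $s_t^2/a_t^2$ the *energy* of round $t$. By Markov's inequality over $U$, the total energy of the $n$ rounds is at most $Cn/(\lambda\nu_\varphi A^2)$ with probability at least $0.99$.

**Each direction needs constant energy.** Stage $k$ consists of the rounds answered with $\Psi_k$. Call it *cheap* if the pointer leaves $k$ within the $n$ rounds and the stage has energy at most a small constant $c_2$.

Condition on the earlier directions and on the history just before the stage's first answer. Then $v_{\ell,k}$ is uniform on its sphere. Compare two experiments, one that keeps answering with $\Psi_k$ and one that answers with $\Psi_{k-1}$. Stop both at round $n$, or just before an answer would take the energy above $c_2$.

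By the chain rule, the relative entropy between the two joint laws of direction and transcript is at most $Cc_2D$. In the second experiment, the queries are independent of $v_{\ell,k}$. They hit it with probability at most $ne^{-c_0^2D/4}$. Data processing gives

$$\Pr(\text{stage }k\text{ is cheap})\le\frac{Cc_2D+\log2}{c_0^2D/4-\log n}\le0.01$$

for small $c_2$ and large $D$.

With probability at least $0.98$, fewer than half of the $J$ stages are cheap. Solving the block within $n$ rounds then requires total energy at least $c_2J/2$.

Consequently, for some $n_*\asymp\min\{N,\lambda J\nu_\varphi A^2\}$, each block lasts more than $n_*$ rounds with probability at least $0.96$. This is trivially true if $n_*<1$. By Markov's inequality, at least half of the blocks last this long with probability at least $0.92$.

An algorithm with $T\le Hn_*/2$ therefore succeeds on the random instance with probability at most $0.1$. This is less than $0.99\cdot2/3$, which proves the bound.

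**Gradient noise.** For the last claim, remove the offsets from $f_i$. Instead, draw them independently in every round, without centering, and use the gradient of their term in Eq. (7) as $\xi_i^t$. Its second moment is $O(A^2)$ before scaling.

Now $\zeta_t$ is fresh for every $n$, with $a_t^2=A^2\|u^t\|^2$. Empty rounds have zero energy. If at least $m/2$ clients report, then $\|u^t\|^2\gtrsim1/m$. In every case, $s_t^2\le N\lambda^2\|u^t\|^2$. Hence

$$\mathbb E\big[s_t^2/\|u^t\|^2\big]\lesssim m\,\mathbb Es_t^2+N\lambda^2e^{-m/8}\lesssim m\,\mathbb Es_t^2,$$

because $m\,\mathbb Es_t^2\gtrsim\lambda^2$ by Eq. (3). The same argument applies without the restriction $n\le N/C_0$. □

### B.4 CHOICE OF PARAMETERS

*Proof of the lower bound in Theorem 1.* We use two coefficient vectors. The choice $\varphi\equiv1$ has $\lambda=1$ and $\nu_\varphi\asymp1/m$. For $\chi>0$, the choice

$$\varphi_i=1-(N\widetilde w_i-1)/\chi^2 \tag{8}$$

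has mean one and satisfies $\widetilde w^\top\varphi=0$. For this choice, $\lambda\asymp1/\chi$ and $\mathbb E(u^\top\varphi)^2\asymp\lambda^2/m$, so $\nu_\varphi\asymp\chi^3$.

**Estimating the bias once.** We first show that

$$T^\star\gtrsim\min\{N,\chi^2\delta^2/\varepsilon^2\}. \tag{9}$$

We may assume that $\chi\delta/\varepsilon$ exceeds a large constant. Use Eq. (8) and the one-dimensional functions

$$f_i(x)=Lx^2/2+(\pm2\varepsilon\varphi_i+b_i)x.$$

The $b_i$ are independent $\mathcal N(0,A^2)$ variables with their mean subtracted, where $A=\delta/20$. If $\delta=\infty$, take $A$ sufficiently large.

The instance is admissible with probability at least $0.99$, and the two signs have disjoint sets of $\varepsilon$-stationary points. The observations are equivalent to $\pm2\varepsilon s_t+\zeta_t$. As in Appendix B.3, with probability at least $0.98$ over the rosters, their relative entropy over $n\le N/C_0$ rounds is $O(n\varepsilon^2/(\chi^2A^2))$. Pinsker's inequality gives Eq. (9).

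**Following the chain.** Choose the coefficient vector with $\nu_\varphi\asymp\nu$, and put $Y=N+\kappa(N^2\nu)^{1/3}$. We claim that

$$T^\star\gtrsim\min\{\kappa\nu\delta^2/\varepsilon^2,\ Y\}. \tag{10}$$

Let $Z=c_1\delta/\varepsilon$, $A_0=(N/\nu_\varphi)^{1/3}$, and $a=\min\{Z,A_0,c_1\kappa\}$. Both coefficient vectors satisfy $\lambda^3\nu_\varphi\lesssim1$. Hence $\lambda\le A_0$, because Assumption 1 makes $N$ large.

If $\lambda>Z$, then the right side of Eq. (10) is $O(\kappa)$. If $\lambda>c_1\kappa$, then we are using Eq. (8) and $\kappa\chi\lesssim1$, so Eq. (9) implies Eq. (10). Otherwise, set $J=\lfloor a/\lambda\rfloor$, so that $\lambda J\asymp a$. There are two cases.

- **Case $a<c_1\kappa$.** Take $A=\lambda J$ and $H=\lfloor c_1\kappa/A\rfloor$. Proposition 2 gives $T^\star\gtrsim\kappa\nu a^2$. For $a=Z$, this is the first term of Eq. (10). For $a=A_0$, it is of order $\kappa N/A_0\asymp Y$.
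- **Case $a=c_1\kappa$.** Take $H=1$ and $A=Z$, or $A$ sufficiently large if $\delta=\infty$. Proposition 2 gives $T^\star\gtrsim\min\{N,\kappa\nu Z^2\}$. Here $Y\asymp N$, because $\kappa\lesssim A_0$.

**Combining the bounds.** If $Y\le2N$, add Eqs. (9) and (10). If $Y>2N$, then $\kappa\nu\ge N^{1/3}\nu^{2/3}\ge\chi^2$. In either case,

$$T^\star\gtrsim\min\{(\kappa\nu+\chi^2)\delta^2/\varepsilon^2,\ Y\}.$$

Now repeat both arguments with fresh noise. This replaces $\delta$ by $\sigma$ and removes the cap $N$, so that $A_0=\infty$. We obtain $T^\star\gtrsim(\kappa\nu+\chi^2)\sigma^2/\varepsilon^2$. Adding the two bounds to $T^\star\gtrsim\kappa$ proves Eq. (5). □

## C THE COUNT-ONLY INTERFACE

*Proof of Theorem 2(a).* Let $\Phi(y)=\prod_j(1+p_jy)$ and $\bar p=\max_jp_j$. For $1\le n\le N$, let $\psi_j(n)$ be the coefficient of $y^j$ in $(1+y)^{n-1}/\Phi(y)$, and set $\psi_j(0)=0$. With $n$ the count, independence gives

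$$\frac{\mathbb E[I_i(1+y)^{n-1}]}{\Phi(y)}=\frac{p_i}{1+p_iy},\qquad\text{so}\qquad\mathbb E[I_i\psi_j(n)]=(-1)^jp_i^{j+1}.$$

Define $\psi=\sum_{j=0}^{r-1}\binom r{j+1}\psi_j/\bar p^{\,j+1}$. Then

$$\mathbb E[I_i\psi(n)]=1-(1-p_i/\bar p)^r,$$

which is within $e^{-r/\Lambda}$ of $1$. Cauchy's estimate on $|y|=1/(2N)$ gives $|\psi_j|\le4(2N)^j$. Since $\bar p\ge1/N$, it follows that $|\psi|\le N^{Cr}$.

Multiply the plain sum of reports by $\psi(n)/N$. As an estimator of $\nabla f$, the result has bias at most $e^{-r/\Lambda}(\delta+\|\nabla f\|)$. Its second moment is at most $N^{Cr}(2\delta^2+\|\nabla f\|^2)$.

Take $r=\lceil\Lambda\log(8\delta/\eta)\rceil$, and average $N^{Cr}\delta^2/\eta^2$ rounds per step, with $C$ large. Lemma 2 completes the proof. □

*Proof of Theorem 2(b).* We match power sums of Bernoulli parameters, a classical way to make two sums of indicators close (see Daskalakis & Papadimitriou, 2015).

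Lagrange extrapolation to $0$ from the nodes $r,\dots,2r-1$ has the integer coefficients

$$k_l=(-1)^l\binom{r+l-1}l\binom{2r-1}{r-1-l},\qquad|k_l|\le16^r .$$

They satisfy $\sum_lk_l=1$ and $\sum_lk_l(r+l)^j=0$ for $1\le j<r$.

Let $n_0=\lfloor N/(4r16^r)\rfloor$ and $a=\varepsilon N/n_0\le\delta$. Under hypothesis $\pm$, give $N/(2r)\pm n_0k_l$ clients of level $l$ the loss $Lx^2/2+ax$. Give the other clients the loss $Lx^2/2-ax$. Then $f'(x)=Lx\pm2\varepsilon$. Both instances are admissible, and a successful algorithm distinguishes them.

Each observation is determined by the query and by the numbers of reporters of the two types. These two counts are independent. Fix one type, which has at least $N/4$ clients under either hypothesis. Its count has characteristic function $\phi_\pm=\prod_i(1+p_iy)$, where $y=e^{\mathrm i\vartheta}-1$ and the product runs over clients of that type.

The power sums of orders $1,\dots,r-1$ agree under the two hypotheses, and $|p_iy|\le1/2$. Expanding the logarithms gives

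$$|\log\phi_+-\log\phi_-|\le2N(2p|y|)^r .$$

Also $|1+p_iy|^2=1-p_i(1-p_i)|y|^2$, so $|\phi_\pm|\le e^{-Np|y|^2/16}$. Therefore

$$|\phi_+-\phi_-|\le2N(2p|y|)^re^{-Np|y|^2/16}\le2N(2r/N)^{r/2}\le2N^{1-r/4}.$$

By Fourier inversion, the same bound holds for the difference of each point probability. One round thus contributes total variation at most $4N^{2-r/4}$. Success requires total variation at least $1/3$, so $T\ge N^{r/4-2}/12\ge N^{r/4-3}$. □
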